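\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,enumitem}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lc}{L^{\mathrm{clip}}}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\clip}{clip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{Sharp Convergence Rates for Proximal Policy Optimization\\ in Sampling-Based Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PPO-MPPI reduces the free energy of a Gaussian distribution over control sequences by maximizing a clipped surrogate. For bounded costs, Wang, Sharifi and Fazlyab proved that the smallest squared gradient norm over $K$ population iterations is $O(1/K)$, the same order as for MPPI. We obtain the rate $\Theta(\log K/K^2)$ and identify its worst-case leading constant. The bound is independent of the dimension and needs only a lower bound on the cost. It holds at the iterates when the surrogate is optimized by gradient ascent to a suitable tolerance, and within a vanishing distance of the iterates when the surrogate is maximized exactly. MPPI and SPO-MPPI cannot improve on $1/K$. Under exact maximization, every limit point is a local minimizer. If the iterates are bounded, their gradient norm falls below $\eta$ after $\log^*(1/\eta)+O(1)$ iterations, where $\log^*$ is the iterated logarithm, and this count is also tight. The upper bounds follow from the fact that the clipping error vanishes to infinite order in the step length. We also give a guarantee for finite batches of rollouts.
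\end{abstract}

\section{Introduction}

Model predictive path integral (MPPI) control \citep{williams} improves a control sequence by simulating random perturbations of it and averaging them with exponential weights. It needs no derivatives of the dynamics, but every update consumes a new batch of rollouts. When simulation is expensive, the number of batches is the quantity to reduce.

\citet{source} address this by importing proximal policy optimization (PPO) \citep{ppo} and simple policy optimization (SPO) \citep{spo}. Their methods, PPO-MPPI and SPO-MPPI, take many optimization steps on one batch. Their main result, Theorem~4, concerns population PPO-MPPI with a bounded cost. It shows that the smallest squared gradient norm of the free energy $V$ over $K$ iterations is $O(1/K)$. The constant grows with the dimension and is exponential in the range of the cost. Since one plain MPPI step per batch already gives $O(1/K)$, a question remains: \textit{How much faster does the free energy converge when each batch is reused through the clipped surrogate?}

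Our starting point is a finer estimate of the error caused by clipping. The earlier proof bounds it by a multiple of $s^2$, where $s$ is the step length. We show that it decays like $\exp(-\mathrm{const}/s^2)$. Up to this error, a single update is as good as the best point in a whole ball around the current mean. This has the following consequences.

\begin{itemize}[leftmargin=*]
\item \textbf{A faster rate under weaker assumptions.}
Let $\epsilon$ be the clipping parameter and $\Sigma$ the sampling covariance. For any measurable cost $J\ge J_{\min}$, possibly with hard constraints, the guarantee improves to
\[
\|\nabla V\|_\Sigma^2\le(2+o(1))\,
\frac{(V(\theta_0)-J_{\min})^2}{\log^2(1+\epsilon)}\,\frac{\log K}{K^2}.
\]
Exact maximization attains this within distance $O(1/\sqrt{\log K})$ of an iterate. Gradient ascent on the surrogate attains it at an iterate, up to a line-search factor arbitrarily close to one (Theorem~\ref{thm:rate}). Finite batches give the nearby-point rate up to logarithms (Theorem~\ref{thm:finite}).

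\item \textbf{Local minimality and last-iterate convergence.}
For the unmodified iteration of \citet{source}, all limit points are local minimizers. Along any bounded trajectory, the gradient decays like the reciprocal of a tower of exponentials, with no nondegeneracy condition (Theorem~\ref{thm:local}).

\item \textbf{Matching lower bounds.}
The rate above is optimal for clipped updates, including the constant $2$, while MPPI and SPO-MPPI have worst-case rate $\Omega(1/K)$ (Theorem~\ref{thm:lower}). The height of the tower is optimal up to an additive constant (Proposition~\ref{prop:quad}).
\end{itemize}

\subsection{Related Work}

The free-energy objective comes from \citet{pgd}, who view MPPI as preconditioned gradient descent and prove an $O(1/K)$ rate. \citet{em} identify MPPI with expectation--maximization and obtain sufficient descent and local linear convergence at nondegenerate minimizers. \citet{fiedler} prove geometric convergence to a neighborhood of a unique global minimizer of the cost when the temperature is low enough. That paper and \citet{lei} also give finite-sample bounds for MPPI. We work at an arbitrary fixed temperature and make no claim of global optimality. In reinforcement learning, \citet{doering} analyze batch reuse in PPO through a surrogate-gradient bias that is linear in the parameter displacement, which corresponds to the quadratic error bound of \citet{source}. See \citet{su} and \citet{montenegro} for further analyses of reuse.

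Minimization over a ball has been studied as a primitive by \citet{ball} and \citet{brox}. The closest idea to ours is due to \citet{resque}. For convex problems, they reweight stochastic gradients to optimize a Gaussian convolution over a ball slightly smaller than the smoothing scale. Here the clipped surrogate acts as an approximate ball oracle at all small radii simultaneously. High-order regularization is known to give faster stationarity rates \citep{birgin} and superlinear convergence of a fixed order \citep{qian,hippa}, and our results can be read as an infinite-order counterpart. We use the inequality of \citet{loj} in the manner of \citet{attouch}, together with the penalization argument of \citet{ekeland}.

\section{Background and Problem Formulation}

Let $J(u)$ be the cost of a control sequence $u\in\R^d$, and let $\pi_\theta=\mathcal N(\theta,\Sigma)$ with $\Sigma\succ0$ fixed. At temperature $\tau>0$, the free energy is $V(\theta)=-\tau\log\E_{\pi_\theta}[e^{-J(u)/\tau}]$. The following assumption is in force throughout.

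\begin{assumption}\label{ass}
The cost $J:\R^d\to[J_{\min},+\infty]$ is measurable, and $V(\theta_0)-J_{\min}\le\tau D$ for some $D\in(0,\infty)$. The clipping parameter is a constant $\epsilon\in(0,1)$.
\end{assumption}

If $J\le J_{\max}$, as \citet{source} require, one can take $D=(J_{\max}-J_{\min})/\tau$. We change variables to $\Sigma^{-1/2}u$ and replace $J$ by $(J-J_{\min})/\tau$, so that from now on
\[
\Sigma=I,\qquad\tau=1,\qquad J_{\min}=0.
\]
To restore the original units, measure steps in $\|\cdot\|_{\Sigma^{-1}}$, read $V$ as $(V-J_{\min})/\tau$, and read $\|\nabla V\|$ as $\|\nabla V\|_\Sigma/\tau$, where $\|v\|_M^2=v^\top Mv$. With $f=e^{-J}\in[0,1]$ and $z\sim\mathcal N(0,I)$,
\[
Z(\theta)=\E[f(\theta+z)]\in(0,1],\qquad V=-\log Z\ge0.
\]
A Gaussian convolution of a bounded function is real analytic, so $Z$ and $V$ are real analytic.

\subsection{MPPI and the Proximal Surrogates}

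The likelihood ratio of a step $h$ and the advantage at $\theta_k$ are
\[
r_h(z)=e^{h^\top z-\|h\|^2/2},\qquad
A_k(z)=\frac{f(\theta_k+z)}{Z(\theta_k)}-1\in[-1,\,e^{V(\theta_k)}-1].
\]
Note that $\E A_k=0$. A change of measure gives the performance-difference identity of \citet{source},
\begin{equation}\label{eq:pd}
L_k(h):=\E[r_hA_k]=e^{V(\theta_k)-V(\theta_k+h)}-1.
\end{equation}
The probability measure with density $1+A_k$ relative to $\mathcal N(0,I)$ has mean $-\nabla V(\theta_k)$. Jensen's inequality under this measure gives the expectation--maximization bound \citep[cf.][]{em}
\begin{equation}\label{eq:jensen}
V(\theta_k+h)\le V(\theta_k)+\nabla V(\theta_k)^\top h+\tfrac12\|h\|^2.
\end{equation}
Population MPPI takes the step $h=-\nabla V(\theta_k)$ that minimizes the right side. Since $V\ge0$, this step also shows that $\|\nabla V(\theta_k)\|^2\le2V(\theta_k)$.

Write $A^\pm$ for the positive and negative parts of $A$. The PPO and SPO surrogates are
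\begin{align*}
\Lc_k(h)&=\E[\ell(r_h,A_k)],\qquad
\ell(r,A)=A^+\min\{r,1+\epsilon\}-A^-\max\{r,1-\epsilon\},\\
L^{\mathrm{SPO}}_k(h)&=L_k(h)-\frac1{2\epsilon'}\E[|A_k|(r_h-1)^2],\qquad\epsilon'>0.
\end{align*}
Both vanish at $h=0$ and are at most $L_k$. By \eqref{eq:pd}, a step with nonnegative surrogate value does not increase $V$.

Fix $a>0$ and write $h_k=\theta_{k+1}-\theta_k$. We consider two ways to choose the step.
\begin{itemize}[leftmargin=*]
\item An \emph{exact update} maximizes $\Lc_k$ over a set containing $\{\|h\|\le a\}$. The set may depend on $k$. This is the iteration in Theorem~4 of \citet{source}.
\item For $\eta>0$ and $\sigma\in(0,1]$, an \emph{$(\eta,\sigma)$-update} satisfies
\begin{equation}\label{eq:inexact}
\Lc_k(h_k)\ge\sigma\eta\|h_k\|,\qquad\text{and}\qquad
\|\nabla\Lc_k(h_k)\|\le\eta\ \text{ if }\ \|h_k\|<a.
\end{equation}
\end{itemize}
Both keep $V(\theta_k)\le D$. The second needs no global optimization: gradient ascent on $\Lc_k$ with Armijo parameter $\sigma<1$ and stopping tolerance $\eta$ produces one (Appendix~\ref{app:alg}).

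\section{Faster Convergence of PPO-MPPI}

We first estimate the clipping error and turn the estimate into a descent inequality over balls. The rates and the description of limit points then follow by choosing the radius.

\subsection{Flatness of the Clipping Error}

Define
\[
\beta=\log(1+\epsilon),\qquad
\psi(s)=\exp\Big(-\frac{\beta^2}{2s^2}\Big),\qquad\psi(0)=0.
\]

\begin{lemma}[Flat clipping error]\label{lem:flat}
The function $P_k=L_k-\Lc_k$ is continuously differentiable. For every $h\in\R^d$,
\[
\|\nabla P_k(h)\|\le e^{V(\theta_k)}\psi(\|h\|),\qquad
0\le P_k(h)\le e^{V(\theta_k)}\|h\|\,\psi(\|h\|).
\]
\end{lemma}

A sample is clipped only if its component along $h$ has magnitude about $\beta/\|h\|$ or more. This is a one-dimensional Gaussian tail event, which is why $d$ does not appear.

\begin{proposition}[Descent over balls]\label{prop:ball}
Exact updates satisfy, for every $k$ and every $R\in(0,a]$,
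\begin{equation}\label{eq:ball}
V(\theta_{k+1})\le\min_{\|h\|\le R}V(\theta_k+h)+e^DR\,\psi(R).
\end{equation}
\end{proposition}

The radius $R$ is not a parameter of the algorithm, so the analysis is free to choose it.

\subsection{Convergence Analysis}

We measure stationarity near $\theta$, and fix a radius for $K$ iterations, by
\[
\Gamma_R(\theta)=\min_{\|h\|\le R}\|\nabla V(\theta+h)\|,\qquad
R_K=\min\Big\{a,\ \frac{\beta}{\sqrt{2(D+\log K)}}\Big\}.
\]

\begin{theorem}[Rate of population PPO-MPPI]\label{thm:rate}
Let $K\ge1$.
\begin{enumerate}[label=(\alph*)]
\item Exact updates satisfy
\begin{equation}\label{eq:descent}
V(\theta_{k+1})\le V(\theta_k)-c\|\nabla V(\theta_k)\|^2,\qquad
c=\frac{\min\{2a,\beta\}}{4(1+D)}.
\end{equation}
Hence $V(\theta_k)$ decreases to a limit $V_\infty$, and $\sum_k\|\nabla V(\theta_k)\|^2\le D/c$.
\item Exact updates satisfy
\[
\frac1K\sum_{k=0}^{K-1}\Gamma_{R_K}(\theta_k)\le\frac D{KR_K}+\frac1K
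=(1+o(1))\frac{D\sqrt{2\log K}}{\beta K}.
\]
\item If $K\log(1+\sigma\eta R_K)>D$, then $(\eta,\sigma)$-updates satisfy
$\min_{1\le k\le K}\|\nabla V(\theta_k)\|\le\eta+1/K$.
In particular, the tolerance $\eta=(e^{D/K}-1)/(\sigma R_K)+1/K$ gives
\[
\min_{1\le k\le K}\|\nabla V(\theta_k)\|^2\le(2+o(1))\frac{D^2\log K}{\sigma^2\beta^2K^2}.
\]
\end{enumerate}
The $o(1)$ terms tend to zero as $K\to\infty$ with $D,\epsilon,a,\sigma$ fixed, uniformly in $J$ and $d$.
\end{theorem}

Part (a) contains the earlier theorem. For a bounded cost with $D$ equal to its normalized range, the descent constant in the proof of \citet{source} is at most $\frac14e^{-2D}\min\{2a,\beta,2/(d+1)\}$. The constant in \eqref{eq:descent} removes the dimension and replaces $e^{-2D}$ by $1/(1+D)$. Parts (b) and (c) change the exponent: accuracy $\eta$ takes $O(\eta^{-1}\sqrt{\log(1/\eta)})$ iterations instead of $O(\eta^{-2})$. These counts refer to changes of the sampling distribution, each of which requires new rollouts. They exclude the work of optimizing the surrogate.

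\subsection{Local Minimality and Last-Iterate Convergence}

Let $\tow(0)=1$ and $\tow(j+1)=e^{\tow(j)}$, and let $\log^*x$ be the least $j$ with $\tow(j)\ge x$.

\begin{theorem}[Limit behavior]\label{thm:local}
For exact updates, the following hold.
\begin{enumerate}[label=(\alph*)]
\item Every limit point of $(\theta_k)$ is a local minimizer of $V$.
\item If the iterates lie in a ball of radius $\rho$, then for $R\in(0,a]$ and $K\ge2(1+2\rho/R)^d$,
\[
\min_{0\le k<K}\|\nabla V(\theta_k)\|^2\le e^DR\,\psi(R)/c.
\]
\item If the iterates are bounded, there is $k_0$ such that for all $k\ge k_0$,
\[
c\|\nabla V(\theta_k)\|^2\le V(\theta_k)-V_\infty\le\tow(k-k_0)^{-2}.
\]
Thus $\|\nabla V(\theta_k)\|\le\eta$ for all $k\ge\log^*(1/\eta)+O(1)$.
\item If $\liminf_{\|u\|\to\infty}J(u)>V(\theta_0)$, the iterates are bounded and converge to a local minimizer.
\end{enumerate}
\end{theorem}

The condition in (d) holds whenever the cost is coercive, for example through a quadratic effort penalty, or is infinite outside a bounded feasible set. Part (a) excludes all saddle points, however degenerate. In contrast, every stationary point is a fixed point of population MPPI. The index $k_0$ in (c) depends on the instance and is not explicit. Part (b) supplies an explicit bound, of order $\exp(-\Omega(K^{2/d}))$.

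\subsection{Finite Batches}

At iteration $k$, draw fresh independent $z_1,\dots,z_N\sim\mathcal N(0,I)$ and put $f_i=f(\theta_k+z_i)$ and $\widehat Z=\frac1N\sum_if_i$. Let $h_k$ maximize
\[
\widehat S(h)=\frac1N\sum_{i=1}^N\ell\big(r_h(z_i),f_i-\widehat Z\big)
\qquad\text{over }\|h\|\le a.
\]
When $\widehat Z>0$, this is $\widehat Z$ times the empirical surrogate of \citet{source}.

\begin{theorem}[Finite-sample descent over balls]\label{thm:finite}
For $N\ge2$ and $p\in(0,1)$, set
\[
R=\min\Big\{a,\frac\beta{\sqrt{2\log(2N/p)}}\Big\},\qquad
\delta=\sqrt{\frac{d\log N+\log(1/p)}N}.
\]
There is a constant $C$ depending only on $a$ such that, given $\theta_k$, with probability at least $1-p$,
\begin{equation}\label{eq:finite}
Z(\theta_{k+1})\ge\max_{\|h\|\le R}Z(\theta_k+h)-C\delta.
\end{equation}
If $C\delta\le e^{-D}\eta R/2$ and $K\log(1+\eta R/2)>D$, then $\min_{k<K}\Gamma_R(\theta_k)\le\eta$ with probability at least $1-Kp$.
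\end{theorem}

For fixed $D,\epsilon,a$, it therefore suffices to use $\widetilde O(1/\eta)$ batches of $\widetilde O(d/\eta^2)$ rollouts, where $\widetilde O$ hides logarithms. The batch size carries a factor $e^{2D}$, and the number of batches is polynomial in $D$.

\section{Worst-Case Examples}

Two scalar problems show that the rates in Theorems~\ref{thm:rate} and~\ref{thm:local}(c) cannot be improved.

\subsection{An Oscillating Cost with a Small Slope}

The first cost decreases slowly and oscillates rapidly. Gaussian smoothing removes the oscillation from $V$. The oscillation remains in the advantage, where it makes long steps expensive for the surrogate.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $D>0$, $\epsilon,\kappa\in(0,1)$ and $\epsilon'>0$, and let $d=1$ and $\theta_0=0$. For all sufficiently large $K$, each of the following holds for some continuous cost with $0\le J\le2D$ and $V(0)\le D$.
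\begin{enumerate}[label=(\alph*)]
\item Every sequence of steps with $\Lc_k(h_k)\ge0$ satisfies
\[
\min_{0\le k\le K}\Gamma_1(\theta_k)\ge\kappa\,\frac{D\sqrt{2\log K}}{\beta K}.
\]
\item Population MPPI, and every sequence of steps with $L_k^{\mathrm{SPO}}(h_k)\ge0$, satisfies $\min_{0\le k\le K}\Gamma_1(\theta_k)^2\ge c'/K$, where $c'>0$ does not depend on $K$.
\end{enumerate}
\end{theorem}

For $R\le1$ we have $\Gamma_1\le\Gamma_R\le\|\nabla V\|$. So part (a) matches the leading constant of Theorem~\ref{thm:rate}(b), and that of Theorem~\ref{thm:rate}(c) with $\sigma=1$. Part (b) separates PPO-MPPI from the other two methods under either measure of stationarity.

\subsection{A Quadratic Cost}

\begin{proposition}[The iterated logarithm is necessary]\label{prop:quad}
Let $d=1$ and $J(u)=u^2/2$. For every sufficiently small $\theta_0\ne0$ there is $k_1$ such that exact updates satisfy $|V'(\theta_k)|\ge\frac12\tow(k+k_1)^{-1/3}$ for all $k$. Hence accuracy $\eta$ requires $\log^*(1/\eta)-O(1)$ iterations.
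\end{proposition}

\section{Conclusion}

With Gaussian sampling, the clipped surrogate agrees with the unclipped one to all orders. As a result, PPO-MPPI has worst-case rate $\Theta(\log K/K^2)$ in the senses of Theorem~\ref{thm:rate}, and with exact updates on coercive costs it approaches a local minimizer at a tower rate. Two questions remain open. For exact updates with unbounded iterates, we prove the fast rate only near the iterates, and we do not know whether it holds at the iterates themselves. Our finite-sample result assumes global maximization of the empirical surrogate, and an equally strong result for a local solver would be closer to practice.

\appendix
\section{Appendix}

We write $\varphi$ for the standard normal density and $Q(t)=\int_t^\infty\varphi$. Recall that $Q(t)\le\frac12e^{-t^2/2}$ for $t\ge0$.

\subsection{Computing an $(\eta,\sigma)$-Update}\label{app:alg}

Let $\sigma<1$ and start at $h=0$. While $\|h\|<a$ and $g=\nabla\Lc_k(h)$ has norm greater than $\eta$, replace $h$ by $h+tg$, where $t$ is the largest element of $\{1,\frac12,\frac14,\dots\}$ with
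\[
\Lc_k(h+tg)\ge\Lc_k(h)+\sigma t\|g\|^2.
\]
By Lemma~\ref{lem:flat}, $\nabla\Lc_k$ is bounded and uniformly continuous on bounded sets, so the accepted values of $t$ are bounded away from zero. Since $\Lc_k\le e^D$, the loop terminates. Each step gains at least $\sigma\eta$ times its length, so the triangle inequality gives \eqref{eq:inexact}.

For $\sigma=1$, any maximizer of $\Lc_k(h)-\eta\|h\|$ over $\|h\|\le a$ satisfies \eqref{eq:inexact}.

\subsection{Proof of Lemma~\ref{lem:flat}}

From the definition of $\ell$,
\begin{equation}\label{eq:P}
P_k(h)=\E\big[A_k^+(r_h-1-\epsilon)^++A_k^-(1-\epsilon-r_h)^+\big]\ge0.
\end{equation}
The integrand is locally Lipschitz in $h$ with an integrable Lipschitz constant. For each $h$, the events $r_h=1\pm\epsilon$ have probability zero. By dominated convergence, $P_k$ is $C^1$ and can be differentiated under the expectation. In particular, $P_k(0)=0$ and $\nabla P_k(0)=0$.

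Let $s=\|h\|>0$. We have $\nabla_hr_h=r_h\,(z-h)$, and $y=z-h$ is standard Gaussian after reweighting by $r_h$. With $\xi=h^\top y/s$, we have $\log r_h=s\xi+s^2/2$. Therefore, for $y\sim\mathcal N(0,I)$,
\begin{equation}\label{eq:gradP}
\nabla P_k(h)=\E\Big[y\big(A_k^+(y+h)\one_{\xi>b}-A_k^-(y+h)\one_{\xi<-b'}\big)\Big],
\end{equation}
where
\[
b=\frac\beta s-\frac s2,\qquad b'=\frac{-\log(1-\epsilon)}s+\frac s2\ge b.
\]
Use $A_k^+\le e^{V(\theta_k)}-1$, $A_k^-\le1$, and the symmetry $y\mapsto-y$. For every unit vector $v$,
\[
|v^\top\nabla P_k(h)|\le e^{V(\theta_k)}M,\qquad M=\E\big[|v^\top y|\one_{\xi>b}\big].
\]
It remains to show that $M\le\psi(s)$. Write $v^\top y=v_1\xi+v_2\xi'$, where $v_1^2+v_2^2=1$ and $\xi'$ is a standard normal variable independent of $\xi$. If $b\ge0$, then
\[
M\le|v_1|\varphi(b)+|v_2|\sqrt{2/\pi}\,Q(b)\le\sqrt2\,\varphi(b)
\le\pi^{-1/2}e^{\beta/2}\psi(s)\le\psi(s),
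\]
because $b^2/2\ge\beta^2/(2s^2)-\beta/2$ and $e^\beta<2$. If $b<0$, then $s^2>2\beta$, and
\[
M\le\sqrt{2/\pi}<2^{-1/4}<e^{-\beta/4}<\psi(s).
\]
This proves the gradient bound. Since $\psi$ is increasing, integration from $0$ to $h$ gives the bound on $P_k$. \qed

\subsection{Proof of Proposition~\ref{prop:ball}}

Let $\|h\|\le R$ and $\zeta=e^DR\psi(R)$. By optimality and Lemma~\ref{lem:flat},
\[
L_k(h_k)\ge\Lc_k(h_k)\ge\Lc_k(h)\ge L_k(h)-\zeta.
\]
Since $L_k(h_k)\ge0$, it follows that $1+L_k(h)\le(1+L_k(h_k))e^\zeta$. Take logarithms and apply \eqref{eq:pd}. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

We use the following elementary form of Ekeland's principle.

\begin{lemma}\label{lem:ekeland}
Let $G$ be continuous on the closed ball $B(\theta,R)$ and let $\mu>0$. There is $y\in B(\theta,R)$ with $G(y)\le G(\theta)$ such that $G(y)\le G(\theta)-\mu R$, or $G$ is not differentiable at $y$, or $\|\nabla G(y)\|\le\mu$.
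\end{lemma}

\begin{proof}
Let $y$ minimize $G+\mu\|\cdot-\theta\|$ on the ball, so that $G(y)\le G(\theta)-\mu\|y-\theta\|$. If $y$ is on the boundary, the first alternative holds. Otherwise $G(y+v)\ge G(y)-\mu\|v\|$ for all small $v$, which bounds the gradient if it exists.
\end{proof}

Taking $G=V$ and letting $\mu$ increase to $\Gamma_R(\theta)$ gives
\begin{equation}\label{eq:slope}
\min_{\|h\|\le R}V(\theta+h)\le V(\theta)-R\,\Gamma_R(\theta),
\end{equation}
an inequality that is trivial when $\Gamma_R(\theta)=0$.

\paragraph{(a)}
Let $g=\|\nabla V(\theta_k)\|$. We may assume $g>0$, and we know that $g^2\le2D$. Put $t=2c$. Then $t<1/2$ and $tg\le a\sqrt{2D}/(1+D)\le a$. Apply \eqref{eq:ball} with $R=tg$ and \eqref{eq:jensen} with $h=-t\nabla V(\theta_k)$:
\[
V(\theta_k)-V(\theta_{k+1})\ge\tfrac34tg^2-tg\,e^D\psi(tg).
\]
Since $t\le\beta/(2(1+D))$,
\[
\frac{\beta^2}{2t^2g^2}\ge\frac{2+4D+2D^2}{g^2}\ge\frac2{g^2}+2+D.
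\]
Hence $e^D\psi(tg)\le e^{-2}e^{-2/g^2}\le g/4$, and the decrease is at least $tg^2/2=cg^2$. Summing over $k$ and using $0\le V(\theta_k)\le D$ gives the remaining claims.

\paragraph{(b)}
By definition, $e^D\psi(R_K)\le1/K$. Thus \eqref{eq:ball} and \eqref{eq:slope} give
\[
V(\theta_k)-V(\theta_{k+1})\ge R_K\big(\Gamma_{R_K}(\theta_k)-1/K\big).
\]
The left sides sum to at most $D$ over $k<K$.

\paragraph{(c)}
By \eqref{eq:pd} and \eqref{eq:inexact}, a step of length at least $R_K$ lowers $V$ by at least $\log(1+\sigma\eta R_K)$. The total decrease is at most $D$, so some $k<K$ has $\|h_k\|<R_K\le a$. Differentiating \eqref{eq:pd} and using $L_k(h_k)\ge0$, we obtain
\[
\|\nabla V(\theta_{k+1})\|=\frac{\|\nabla L_k(h_k)\|}{1+L_k(h_k)}
\le\|\nabla\Lc_k(h_k)\|+\|\nabla P_k(h_k)\|\le\eta+\frac1K.
\]
The stated tolerance satisfies the hypothesis and equals $(1+o(1))D\sqrt{2\log K}/(\sigma\beta K)$. \qed

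\subsection{Proof of Theorem~\ref{thm:local}}

The {\L}ojasiewicz inequality states that if $V$ is real analytic near $\bar\theta$, there are $\alpha\in(0,1/2]$ and $m>0$ such that $\|\nabla V\|\ge m|V-V(\bar\theta)|^{1-\alpha}$ near $\bar\theta$.

Let $\Omega$ be a nonempty compact set of limit points of $(\theta_k)$, so that $V=V_\infty$ on $\Omega$. Cover $\Omega$ by finitely many such neighborhoods on which $|V-V_\infty|\le1$. Taking the smallest $\alpha$ and $m$, we get a single inequality on an open set $U\supset\Omega$. Put
\[
G=\operatorname{sign}(V-V_\infty)\,|V-V_\infty|^\alpha,\qquad\mu=\alpha m/2.
\]
At points of $U$ where $G\ne0$, the function $G$ is differentiable and $\|\nabla G\|\ge2\mu$. By Lemma~\ref{lem:ekeland}, every ball $B(\theta,R)\subset U$ contains a point $y$ with
\begin{equation}\label{eq:loj}
G(y)\le G(\theta)-\mu R\qquad\text{or}\qquad0=G(y)\le G(\theta).
\end{equation}

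\paragraph{(a)}
Let $\bar\theta$ be a limit point and take $\Omega=\{\bar\theta\}$. Passing to the limit in \eqref{eq:ball} along a subsequence gives
\[
V_\infty\le V(y)+2e^DR\,\psi(2R)\qquad\text{whenever }\|y-\bar\theta\|\le2R\le a.
\]
Suppose that $\bar\theta$ is not a local minimizer. For every small $R$ there is $\theta\in B(\bar\theta,R)$ with $G(\theta)<0$. The second case of \eqref{eq:loj} is then impossible, so some $y\in B(\bar\theta,2R)$ has $V(y)\le V_\infty-(\mu R)^{1/\alpha}$. Hence $(\mu R)^{1/\alpha}\le2e^DR\psi(2R)$ for all small $R$. This is false, because $\psi$ vanishes faster than every power of $R$.

\paragraph{(b)}
By a volume comparison, a ball of radius $\rho$ contains at most $(1+2\rho/R)^d$ points with pairwise distances greater than $R$. There are more than $K/2$ even indices in $[0,K]$. So there are indices with $j+2\le l\le K$ and $\|\theta_l-\theta_j\|\le R$. By \eqref{eq:descent}, monotonicity, and \eqref{eq:ball} at iteration $j$,
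\[
c\|\nabla V(\theta_{j+1})\|^2\le V(\theta_{j+1})-V(\theta_l)\le e^DR\,\psi(R).
\]

\paragraph{(c)}
The first inequality follows from \eqref{eq:descent}. Let $\Delta_k=V(\theta_k)-V_\infty$. If some $\Delta_k$ is zero, so are all later ones, and we are done. Otherwise let $\Omega$ be the set of all limit points. It is compact, and $\operatorname{dist}(\theta_k,\Omega)\to0$.

Take $R=\Delta_k^\alpha/\mu$. For large $k$ we have $R\le\min\{a,e^{-D}\}$ and $B(\theta_k,R)\subset U$. In either case of \eqref{eq:loj}, this ball contains a point with $V\le V_\infty$. Then \eqref{eq:ball} gives
\[
\Delta_{k+1}\le\psi(R)=\exp\big(-\tfrac12\beta^2\mu^2\Delta_k^{-2\alpha}\big).
\]
The numbers $w_k=\Delta_k^{-\alpha}$ tend to infinity and satisfy $w_{k+1}\ge\exp(\frac12\alpha\beta^2\mu^2w_k^2)$ for large $k$. So there is $k_0$ with $w_k\ge1$ and $w_{k+1}\ge e^{w_k}$ for $k\ge k_0$. It follows that $w_k\ge\tow(k-k_0)$, and $\Delta_k=w_k^{-1/\alpha}\le w_k^{-2}$.

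\paragraph{(d)}
There is $q<1$ such that $f\le qZ(\theta_0)$ outside a bounded set. Hence $\limsup_{\|\theta\|\to\infty}Z(\theta)\le qZ(\theta_0)$. Since $Z(\theta_k)\ge Z(\theta_0)$, the iterates are bounded. There is then $\rho'$ such that $A_k^-(z)\ge1-q$ for all $k$ and all $\|z\|\ge\rho'$.

Let $b_0=\log(2/(1-\epsilon))$. Suppose that $k^2\ge\rho'$ and $\|h_k\|\ge b_0/k^2$. On the event $h_k^\top z\le-k^2\|h_k\|$, we have $\|z\|\ge\rho'$ and $r_{h_k}\le(1-\epsilon)/2$. By \eqref{eq:P} and $\Lc_k(h_k)\ge0$,
\[
\tfrac12(1-q)(1-\epsilon)Q(k^2)\le P_k(h_k)\le L_k(h_k)\le e^{\Delta_k}-1.
\]
The left side is $e^{-O(k^4)}$, so (c) rules this out for large $k$. Thus $\|h_k\|<b_0/k^2$ eventually, and $(\theta_k)$ converges. Its limit is a local minimizer by (a). \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

Condition on $\theta_k$, and write $f$ for $f(\theta_k+\cdot)$ and $Z$ for $Z(\theta_k)$. Let $\gamma$ be the standard Gaussian measure and $\gamma_N$ the empirical measure. Constants $C$ depend only on $a$ and may change between lines.

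We use the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem~5.1]{bbl}. For a class of sets with shatter coefficient $\Pi$, each of the following holds for all sets $B$ in the class with probability at least $1-p'$:
\[
\gamma(B)-\gamma_N(B)\le\zeta\sqrt{\gamma(B)},\qquad
\gamma_N(B)-\gamma(B)\le\zeta\sqrt{\gamma_N(B)},\qquad
\zeta=2\sqrt{\frac{\log(4\Pi(2N)/p')}N}.
\]
Apply them with $p'=p/4$ to the sets $\{f>v\}\cap H$ and $\{f<v\}\cap H$, where $v\in\R$ and $H$ is an open half-space, $\emptyset$, or $\R^d$. Sauer's lemma gives $\Pi(n)\le2(n+1)^{d+2}$, so $\zeta\le C\delta$. We work on the event that both inequalities hold.

For $m\in[0,1]$, let $S_m(h)=\E[\ell(r_h,f-m)]$, so that $S_Z=Z\Lc_k$. Integrating the deviations of $\{f>v\}$ over $v\in[0,1]$ gives $|\widehat Z-Z|\le\zeta$. Since $\ell(r,\cdot)$ is Lipschitz with constant $1+r$, we get $|S_{\widehat Z}-S_Z|\le2\zeta$. We also have the identity
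\begin{equation}\label{eq:layer}
\ell(r,f-m)=\int_m^1\!\!\int_0^{1+\epsilon}\one_{f>v,\ r>t}\,dt\,dv
-\int_0^m\!\!\int_0^\infty\one_{f<v,\ \max\{r,1-\epsilon\}>t}\,dt\,dv.
\end{equation}
For $r=r_h$, all events in \eqref{eq:layer} belong to the class. If $\|h\|\le a$, Markov's inequality gives $\gamma(r_h>t)\le e^{6a^2}t^{-4}$. Using \eqref{eq:layer} with $m=\widehat Z$, we obtain, uniformly over $\|h\|\le a$,
\[
\widehat S(h)-S_{\widehat Z}(h)\le2\zeta+\zeta\Big(1+\int_1^\infty e^{3a^2}t^{-2}\,dt\Big)\le C\delta.
\]
Since $S_Z(h)\le ZL_k(h)=Z(\theta_k+h)-Z$, it follows that
\begin{equation}\label{eq:upper}
\widehat S(h_k)\le Z(\theta_{k+1})-Z+C\delta.
\end{equation}

Let $h^*$ maximize $Z(\theta_k+h)$ over $\|h\|\le R$. It does not depend on the batch, and $\gamma(r_{h^*}>1+\epsilon)\le\psi(R)\le p/(2N)$. Except on a further event of probability at most $p/2$, every sample therefore has $r_{h^*}(z_i)<2$. The range $t\ge2$ in \eqref{eq:layer} then contributes nonnegatively to $\widehat S(h^*)-S_{\widehat Z}(h^*)$, and the rest contributes at least $-4\zeta$. By Lemma~\ref{lem:flat},
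\[
\widehat S(h^*)\ge S_Z(h^*)-6\zeta\ge Z(\theta_k+h^*)-Z-R\psi(R)-6\zeta.
\]
Here $R\psi(R)\le a/N\le C\delta$. Together with \eqref{eq:upper} and $\widehat S(h_k)\ge\widehat S(h^*)$, this proves \eqref{eq:finite}.

With probability at least $1-Kp$, inequality \eqref{eq:finite} holds for all $k<K$. Suppose in addition that $\Gamma_R(\theta_k)>\eta$ for all $k<K$. Whenever $Z(\theta_k)\ge e^{-D}$, inequality \eqref{eq:slope} gives
\[
Z(\theta_{k+1})\ge e^{\eta R}Z(\theta_k)-C\delta\ge(1+\eta R/2)Z(\theta_k).
\]
By induction, $Z(\theta_K)\ge e^{-D}(1+\eta R/2)^K>1$, which is impossible. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Since $\kappa$ is arbitrary, it suffices to prove (a) with $\kappa^4$ in place of $\kappa$.

\paragraph{The cost.}
Define $\lambda\in(0,1/2)$ by $1-2\lambda=e^{-(1-\kappa)D}$. For small $\nu>0$, let $\omega=\nu^{-1/2}$ and
\[
J(u)=\clip(\kappa D-\nu u,\,0,\,D)-\log(1-\lambda+\lambda\sin\omega u).
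\]
Then $0\le J\le2D$. All limits below are taken as $\nu\to0$, and constants do not depend on $\nu$.

Let $I=[-\omega,\ \kappa D/\nu-\omega]$. For $\theta\in I$ and $|z|\le\omega$, the clip is inactive at $u=\theta+z$. Removing the clip therefore changes $Z(\theta)$ and $Z'(\theta)=\E[zf(\theta+z)]$ by $O(e^{-\omega^2/4})=o(\nu)$, uniformly on $I$. Without the clip, $Z(\theta)$ equals
\[
e^{\nu\theta-\kappa D+\nu^2/2}\big(1-\lambda+\lambda e^{-\omega^2/2}\sin(\omega(\theta+\nu))\big).
\]
Thus $V(0)=\kappa D-\log(1-\lambda)+o(1)<D$. Also, uniformly for $\theta,\theta_k\in I$ and $|z|\le\omega$,
\begin{equation}\label{eq:ex}
V'(\theta)=-(1+o(1))\nu,\qquad
A_k(z)=\frac\lambda{1-\lambda}\sin(\omega(\theta_k+z))+o(1).
\end{equation}
The positive part of the sine has mean $1/\pi$. So for small $\nu$,
\begin{equation}\label{eq:mass}
\int_t^{t+1}A_k^+(z)\,dz\ge\lambda/4\qquad\text{whenever }[t,t+1]\subset[-\omega,\omega].
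\end{equation}

\paragraph{Steps are bounded.}
Let $\theta_k\in I'=[0,\ \kappa D/\nu-2\omega]$. For a constant $C$ depending on $\epsilon'$ and all $r\ge0$,
\[
\ell(r,A)\le|A|\sqrt{2r}-(1-\epsilon)A^-,\qquad
rA-\frac{|A|}{2\epsilon'}(r-1)^2\le C|A|\sqrt r-\frac{|A|}{2\epsilon'}.
\]
We have $|A_k|\le e^{2D}$ and $\E\sqrt{r_h}=e^{-h^2/8}$. By \eqref{eq:mass}, $\E A_k^-=\E A_k^+\ge\varphi(1)\lambda/4$. Hence there is a constant $s_0\ge1$ such that both surrogates are negative for $|h|>s_0$. A step with nonnegative surrogate value therefore stays in $I$ and does not increase $V$. By \eqref{eq:pd} and \eqref{eq:ex}, it satisfies
\begin{equation}\label{eq:step}
0\le h\le s_0,\qquad L_k(h)\le2\nu h.
\end{equation}

\paragraph{(a)}
Let $T=\sqrt{2\kappa\log(1/\nu)}$. Suppose that $\Lc_k(h)\ge0$ and $h\ge\beta/(\kappa T)$. For $z\in[T,T+1]$ and small $\nu$, we have $\log r_h\ge h(T-s_0/2)\ge\beta/\sqrt\kappa$. By \eqref{eq:P} and \eqref{eq:mass},
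\[
P_k(h)\ge\frac\lambda4\big(e^{\beta/\sqrt\kappa}-e^\beta\big)\varphi(T+1)=\nu^{\kappa+o(1)}>2\nu s_0\ge L_k(h),
\]
which contradicts $\Lc_k(h)\ge0$. So every admissible step from $I'$ lies in $[0,\beta/(\kappa T)]$.

Choose $\nu=\kappa^3D\sqrt{2\log K}/(\beta K)$. Then $\log(1/\nu)=(1+o(1))\log K$, and
\[
\frac{K\beta}{\kappa T}=(1+o(1))\frac{\kappa^{3/2}D}\nu<\frac{\kappa D}\nu-2\omega.
\]
By induction, $\theta_0,\dots,\theta_K\in I'$. Then \eqref{eq:ex} gives $\Gamma_1(\theta_k)\ge\kappa\nu$ for all $k\le K$, as required.

\paragraph{(b)}
Suppose that $L_k^{\mathrm{SPO}}(h)\ge0$. For $z\in[s_0,s_0+1]$ we have $r_h-1\ge\log r_h\ge h/2$. By \eqref{eq:mass}, the SPO penalty is at least a positive constant times $h^2$. Together with \eqref{eq:step}, this gives $0\le h\le C_0\nu$ for a constant $C_0\ge2$. The MPPI step $-V'(\theta_k)$ obeys the same bounds.

Choose $\nu=\sqrt{\kappa D/(2C_0K)}$. Then $KC_0\nu=\kappa D/(2\nu)$, so again $\theta_0,\dots,\theta_K\in I'$. Hence $\Gamma_1(\theta_k)\ge\nu/2$ for all $k\le K$. \qed

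\subsection{Proof of Proposition~\ref{prop:quad}}

Here $V(\theta)=\theta^2/4+\frac12\log2$. Monotonicity gives $|\theta_{k+1}|\le|\theta_k|$. For small $\theta_0$, it follows that $s=|h_k|\le2|\theta_0|<\min\{a,\sqrt{2\beta}\}$. The maximizer is therefore interior, and
\[
|P_k'(h_k)|=|L_k'(h_k)|=\frac{Z(\theta_{k+1})}{Z(\theta_k)}\cdot\frac{|\theta_{k+1}|}2\le|\theta_{k+1}|.
\]
Suppose that $\theta_k\ne0$ and $|\theta_{k+1}|\le|\theta_k|/2$. Then $s\ge|\theta_k|/2$. Since $b>0$, both terms of \eqref{eq:gradP} contribute nonnegatively in the direction of $h_k$. On the event $\xi<-b'$, the sampled control $\theta_{k+1}+y$ has magnitude at least $\beta/(2|\theta_0|)-|\theta_0|$. So $A_k^-\ge1/2$ on this event if $\theta_0$ is small. Consequently,
\[
|\theta_{k+1}|\ge\tfrac12\varphi(b')\ge\exp(-C/\theta_k^2),
\]
where $C\ge1$ depends only on $\epsilon$. The final bound also holds if $|\theta_{k+1}|>|\theta_k|/2$. By induction, it holds for all $k$ and no iterate is zero.

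Put $w_k=|\theta_k|^{-3}$, and take $|\theta_0|\le1/(3C)$. Then $w_{k+1}\le\exp(3Cw_k^{2/3})\le e^{w_k}$. With $k_1=\log^*w_0$, we obtain $w_k\le\tow(k+k_1)$. Since $|V'(\theta_k)|=|\theta_k|/2$, the claim follows. \qed

\end{document}
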